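# A Constant-Factor Approximation for Minsum Facility Location in Undirected Dynamic Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how to place $k$ facilities in a dynamic flow network so that the total evacuation time is minimized. This minsum $k$-sink problem contains metric $k$-median, and earlier algorithms for it were designed for paths. We give a deterministic polynomial-time constant-factor approximation algorithm for all connected undirected networks with positive integer capacities and transit times. Facilities are placed at vertices, $k$ is part of the input, and evacuees at the same vertex may take different routes. The constant is very large, but neither the number of facilities nor any capacity is exceeded.

More generally, let an evacuee who arrives at time $t$ pay $\psi(t)$, where $\psi$ is nondecreasing, efficiently computable, and zero at zero. If $\psi(2t)\le D\psi(t)$ for all $t$, our ratio depends only on $D$. If no such $D$ exists, no constant ratio is achievable in polynomial time unless P = NP. The positive result includes minimizing the expected number of evacuees who miss a random deadline with a nonincreasing probability mass function.

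**2012 ACM Subject Classification** Theory of computation → Facility location and clustering; Theory of computation → Network flows

**Keywords and phrases** Approximation Algorithms, Flows over Time, Minsum Sink Location, Submodularity

## 1 Introduction

The $k$-median problem asks for $k$ vertices of a graph that minimize the total distance from the clients to their nearest chosen vertices. It has constant-factor approximation algorithms based on linear programming [6] and on local search [3]. Their analyses reassign each client separately, which is possible because clients do not obstruct one another.

In an evacuation, people do obstruct one another. The dynamic flow network of Ford and Fulkerson [13] models this by giving each edge a transit time and a limit on the number of people who may enter it per time step. The arrival time of an evacuee then depends on the queues along the whole route.

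Facility location in these networks has two standard objectives. The *minmax* objective is the last arrival time. It has been studied on paths [14], on trees [7], and on general graphs with fixed $k$ [4]. The *minsum* objective is the sum of the arrival times. Exact algorithms for it are known on paths [14, 5, 15], and both [5] and [15] point out the lack of results for other networks. In directed networks, even computing the optimal average arrival time at a given sink is NP-hard [10].

Suriya, Suppakitpaisarn, Chaidee, and Sukkasem [21] approach general graphs through submodularity. They show that $\mathsf{flow}_t(S)$, the number of evacuees who can reach the facility set $S$ by time $t$, is monotone and submodular in $S$. The greedy algorithm therefore saves a $1-1/e$ fraction of the optimal number of people for one known deadline.

Related static problems include capacitated $k$-median, which has a constant-factor approximation with slightly violated facility capacities [9], and simultaneous source location [2], which has edge capacities but no travel costs.

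### 1.1 Our Contributions

We consider objectives that depend on the whole curve $t\mapsto\mathsf{flow}_t(S)$.

- **Problem 1:** Place $k$ facilities to minimize the total evacuation time.
- **Problem 2:** Place $k$ facilities to minimize the expected number of evacuees who miss a random deadline.

Both are instances of one problem, in which arriving at time $t$ costs $\psi(t)$ for a nondecreasing function $\psi$ with $\psi(0)=0$. We call $\psi$ *doubling* if $\psi(2t)\le D\psi(t)$ for some constant $D$ and all $t$. Our main result (Theorems 13 and 15) is the following.

> Consider connected undirected networks with positive transit times, facilities at vertices, and unrestricted (non-confluent) routing. For every efficiently computable doubling $\psi$, the problem has a deterministic polynomial-time constant-factor approximation algorithm. For every $\psi$ that is not doubling, it has none unless P = NP.

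The choice $\psi(t)=t$ gives a constant ratio for Problem 1. We know of no earlier approximation guarantee for this problem on general networks when $k$ is part of the input. For Problem 2, we obtain a constant ratio whenever the probability mass function of the deadline is nonincreasing. The running time is polynomial in the binary size of the input.

Like the reverse greedy algorithm for $k$-median [8], our algorithm starts with every candidate open and works down to $k$ facilities. Closing facilities may multiply the cost by a constant, which we cannot afford in every round. We show that, when $k+s$ facilities are open, one of two cases holds.

1. We can close $s$ facilities at once, losing only a constant factor.
2. We can relocate the facilities so that adding $O(s)$ optimal facilities would bring the cost within a constant factor of the optimum, whatever the current cost is.

In the second case, submodularity shows that $O(Ls)$ greedy additions multiply the inherited cost by $\exp(-L)$. Removing the extra facilities then loses only a factor polynomial in $L$. For a large constant $L$, the losses do not accumulate.

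Several tools come from earlier work. Condensed time-expanded networks and their relation to length-bounded static flows are due to Fleischer and Skutella [11]. The greedy analysis is that of [20], and trading extra facilities for cost is familiar from $k$-median [22]. The ownership relation in Section 3.2 is the capture relation of [3]. The new parts are the two-case argument, the relocation step under shared capacities, and their combination with greedy additions.

### 1.2 Paper Organization

Section 2 defines the problem and replaces its objective by an efficiently computable supermodular function. Section 3 gives the algorithm and its analysis. Section 4 shows that the doubling condition is necessary. Section 5 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 Problem Definition

Let $G=(V,E)$ be a connected undirected graph with $\nu$ vertices. Vertex $v$ holds $n(v)\in\mathbb Z_{\ge0}$ evacuees, and $N=\sum_v n(v)\ge1$. Edge $e$ has a capacity $c(e)\in\mathbb Z_{>0}$ and a transit time $d(e)\in\mathbb Z_{>0}$. We are also given a set $F\subseteq V$ of candidate locations and an integer $1\le k\le |F|$. The setting of [21] has $F=V$.

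At each time $t=0,1,2,\dots$, at most $c(e)$ evacuees may enter $e$ in each direction. They reach the other end at time $t+d(e)$. Waiting at vertices is allowed. A *schedule* for a nonempty set $S\subseteq F$ brings all evacuees to $S$. We allow fractional schedules. This does not change the optimum, by the integrality of minimum-cost flows in the time-expanded network.

▶ **Definition 1.** *A* penalty *is a nondecreasing function $\psi:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}$ with $\psi(0)=0$. It is* $D$-doubling*, for $D\ge1$, if $\psi(2t)\le D\psi(t)$ for all $t$. We write $\mathsf{cost}(S)$ for the minimum, over all schedules for $S$, of the total penalty of the arrival times.*

We assume that $\psi(t)$ can be computed in time polynomial in the input size and the bit length of $t$.

▶ **Problem 3.** *Find a nonempty set $S\subseteq F$ with $|S|\le k$ that minimizes $\mathsf{cost}(S)$.*

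We will use the following fact about *lexicographic flows* [18, 19]. Suppose that the arcs into the sink of a static network are made available in stages, and the flow is augmented to a maximum after each stage. A simple augmenting path never reduces the flow on an arc into the sink. Hence the final flow delivers the maximum possible amount through every initial group of stages.

In the time-expanded network, this gives a single schedule that attains $\mathsf{flow}_t(S)$ for all $t$ (see also [16]). Therefore

$$\mathsf{cost}(S)=\sum_{t\ge0}\big(\psi(t+1)-\psi(t)\big)\big(N-\mathsf{flow}_t(S)\big).\tag{1}$$

Problem 1 is the case $\psi(t)=t$. For a random deadline $\tau\in\mathbb Z_{\ge0}$, the choice $\psi(t)=\Pr[\tau<t]$ gives $\mathsf{cost}(S)=\mathbb E[N-\mathsf{flow}_\tau(S)]$, which is Problem 2.

A small example shows that greedy selection alone does not suffice. Take a path $u,v,w$ with $n(u)=n(w)=W$, $n(v)=1$, capacities $W$, and unit transit times. Let $k=2$ and $\psi(t)=t$. The greedy algorithm chooses $v$ first and ends with cost $W$, whereas $\{u,w\}$ has cost $1$.

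Until the end of Section 3, $\psi$ is $D$-doubling, and the constants in $O(\cdot)$ depend only on $D$.

### 2.2 Static Plans

The *levels* are the numbers $0,1,2,4,8,\dots$. Let $\theta_{\max}$ be the smallest level that is at least $\max\{N,\sum_e d(e)\}$, and let $\Lambda$ be the set of levels up to $\theta_{\max}$.

▶ **Definition 2.** *Consider a finite family of walks $P$ in $G$, each with a weight $w(P)>0$ and a level $\ell(P)$. For $\alpha\ge1$, it is an* $\alpha$-plan *if:*

1. *every walk $P$ has transit time at most $\alpha\ell(P)$, and*
2. *for every edge $e$ and level $\theta$, the walks of level at most $\theta$ put total weight at most $\alpha\theta c(e)$ on $e$, counting every traversal in either direction.*

*Its* price *is $\sum_P w(P)\psi(\ell(P))$. A* plan *is a $1$-plan.*

A plan *moves* a vector $x\in\mathbb R_{\ge0}^V$ to $S$ if all its walks end in $S$ and those starting at $v$ have total weight $x(v)$. We may split a walk into copies, reduce weights, or discard walks. The union of an $\alpha$-plan and an $\alpha'$-plan is an $(\alpha+\alpha')$-plan. Hence the next lemma also applies to walks taken from a constant number of plans.

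▶ **Lemma 3.** *Let $\alpha,\kappa\ge1$ be absolute constants, and let $\Pi$ be an $\alpha$-plan of price $B$.*

*(a) Raising the levels turns $\Pi$ into a plan of price $O(B)$.*

*(b) Consider weighted walks, each a concatenation of at most $\kappa$ walks of $\Pi$ taken forward or backward. If each $P\in\Pi$ is used with total weight at most $\kappa w(P)$, counting repetitions, then the new walks can be given levels so that they form a plan of price $O(B)$.*

*(c) A plan of total weight at most $N$ can be made to consist of simple paths with levels in $\Lambda$, without changing endpoints or weights and without increasing its price.*

**Proof.** For (a), multiply every level by $2^{\lceil\log_2\alpha\rceil}$. Walks of level $0$ use no edges, so both conditions now hold with $\alpha=1$. The price grows by a factor of at most $D^{\lceil\log_2\alpha\rceil}$.

For (b), give each new walk the largest level among its pieces. New walks of level at most $\theta$ use only old walks of level at most $\theta$. We obtain a $\kappa\alpha$-plan of price at most $\kappa B$, and apply (a).

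For (c), remove cycles from the walks and lower all levels above $\theta_{\max}$ to $\theta_{\max}$. Every simple path has transit time at most $\theta_{\max}$, and every edge now carries at most $N\le\theta_{\max}c(e)$. ◀

We always take plans of total weight at most $N$ in the form given by (c).

### 2.3 Condensed Networks and the Function $\Phi$

For each $\theta\in\Lambda$, we define an acyclic network $H_\theta$ in the manner of [11]. Its nodes are $(v,i)$ for $v\in V$ and $0\le i\le3\nu$. It has *waiting arcs* $(v,i)\to(v,i+1)$ of capacity $N$. If $\theta>0$, then each edge $e=uv$ gives, in both directions, the arcs

$$(u,i)\to\big(v,\ i+\lceil\nu d(e)/\theta\rceil\big)\quad\text{of capacity }\theta c(e)/\nu,$$

whenever both nodes exist.

We call $(v,0)$ the *entrance* of $v$ and $(v,3\nu)$ its *exit*. A *flow in $H_\theta$* is a feasible flow from entrances to exits. To *augment* it is to add a flow in its residual network. This changes the entering and exiting amounts only at the sources and targets of the augmentation.

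▶ **Lemma 4.** *(a) In a plan of total weight at most $N$, any collection of paths of level at most $\theta\in\Lambda$ can be realized as the paths of a flow in $H_\theta$, preserving endpoints and weights.*

*(b) Every path in $H_\theta$ projects to a walk of transit time at most $3\theta$, and every flow in $H_\theta$ puts weight at most $6\theta c(e)$ on an edge $e$. Consequently, given one flow in each $H_\theta$, their projected paths, labeled with the respective levels $\theta$, form a $12$-plan.*

**Proof.** Both claims are immediate for $\theta=0$, so let $\theta>0$.

A simple path of transit time at most $\theta$ climbs at most $\nu+(\nu-1)$ layers. Split its weight into $\nu$ equal parts, and let them leave their first vertex in layers $0,\dots,\nu-1$. Waiting arcs connect them to the entrance and the exit. Each copy of an edge receives at most one part of each path, and hence at most $\theta c(e)/\nu$ in total. Waiting arcs carry at most $N$. This proves (a).

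For (b), a path climbs at most $3\nu$ layers, and an edge has at most $6\nu$ copies. The levels up to $\theta$ sum to less than $2\theta$. ◀

▶ **Definition 5.** *For nonempty $S\subseteq F$, let $\Phi(S)$ be the minimum of $\sum_{\theta\in\Lambda}\psi(\theta)|\varphi_\theta|$. Here $\varphi_\theta$ is a flow in $H_\theta$ ending at exits of $S$, and the entrances of each vertex $v$ supply $n(v)$ in total over all levels.*

The level $\theta_{\max}$ alone is feasible by Lemma 4(a). To compute $\Phi(S)$, join a source $x^*$ to a new node for each $v$ by an arc of capacity $n(v)$, and join that node to all entrances of $v$ by uncapacitated arcs. This gives a minimum-cost flow problem of polynomial size.

▶ **Proposition 6.** *Let $S\subseteq F$ be nonempty.*

*(a) Every plan that moves $n$ to $S$ has price at least $\Phi(S)$, and some such plan has price $O(\Phi(S))$.*

*(b) We have $\Phi(S)=O(\mathsf{cost}(S))$ and $\mathsf{cost}(S)=O(\Phi(S))$.*

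**Proof.** For (a), realize the paths of level $\theta$ in $H_\theta$ by Lemma 4(a). In the other direction, apply Lemmas 4(b) and 3(a) to optimal flows.

For (b), decompose an optimal schedule into walks, and round each arrival time up to a level. Walks of level at most $\theta$ enter edges only at times $0,\dots,\theta-1$. They therefore form a $2$-plan, of price at most $D\cdot\mathsf{cost}(S)$. Lemma 3(a) and part (a) give the first bound.

Conversely, take a plan of price $O(\Phi(S))$ that moves $n$ to $S$. On a path $P$ of level $\theta\ge1$, release $w(P)/\theta$ evacuees at each of the times $2\theta,\dots,3\theta-1$, and let them travel without waiting. They travel within the interval $[2\theta,4\theta)$, and these intervals are disjoint for different levels. At most $c(e)$ evacuees enter an edge $e$ at any time. The total penalty is at most $D^2$ times the price. ◀

### 2.4 Supermodularity of $\Phi$

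The submodularity theorem of [21] carries over to the condensed networks. We include the short cut argument, which is classical for static flows [18]. A *greedy step* adds to the current set $T$ a vertex $v\in F$ that minimizes $\Phi(T\cup\{v\})$.

▶ **Lemma 7.** *The function $\Phi$ is nonincreasing and supermodular on nonempty sets. Let $S,I\subseteq F$ with $S\neq\emptyset$ and $|I|\le r$, where $r$ and $L$ are positive integers. Then $Lr$ greedy steps starting from $S$ produce a set $T$ with*

$$\Phi(T)\le\Phi(S\cup I)+\exp(-L)\,\Phi(S).$$

**Proof.** Let $f_\theta(S)$ be the maximum flow from $x^*$ to the exits of $S$ in the networks of level at most $\theta$. It equals the minimum capacity entering a node set that contains these exits and avoids $x^*$. If $Z$ and $Z'$ are such sets for $S$ and $S'$, then $Z\cup Z'$ and $Z\cap Z'$ are such sets for $S\cup S'$ and $S\cap S'$. Cut capacity is submodular, so $f_\theta$ is submodular. It is also monotone.

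Write $\theta^+$ for the level after $\theta$. A lexicographic flow attains all values $f_\theta(S)$ at once, so

$$\Phi(S)=\sum_{\theta\in\Lambda,\ \theta<\theta_{\max}}\big(\psi(\theta^+)-\psi(\theta)\big)\big(N-f_\theta(S)\big).$$

This proves the first claim. For any $T\supseteq S$, it follows that

$$\Phi(T)-\Phi(S\cup I)\le\Phi(T)-\Phi(T\cup I)\le\sum_{i\in I}\big(\Phi(T)-\Phi(T\cup\{i\})\big).$$

As long as the left side is positive, a greedy step therefore multiplies it by at most $1-1/r$. It never increases, and initially it is at most $\Phi(S)$. ◀

## 3 Proof for the Approximation Ratio

For every nonempty $S\subseteq F$, fix by a deterministic rule optimal flows for $\Phi(S)$ and their path decompositions. Let $a_j(v)$ be the amount sent from $v$ to $j\in S$. We call $g_j=\sum_v a_j(v)$ the *load* of $j$. Let $\Pi_S$ be the resulting plan of price $O(\Phi(S))$, which moves each vector $a_j$ to $j$.

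Let $S^*$ minimize $\Phi$ among the nonempty subsets of $F$ of size at most $k$, and put $\Phi^*=\Phi(S^*)$. We denote its vectors, loads, and plan by $b_i$, $h_i$, and $\Pi^*$. These appear only in the analysis.

### 3.1 Closing Facilities

▶ **Definition 8.** *A set $U\subseteq S$ is* $B$-mobile *if there is a plan of price at most $B$ in which each $j\in U$ sends weight $g_j/16$ from $j$ to $S\setminus\{j\}$.*

The members of $U$ may send to one another, so we cannot simply close all of them. Algorithm 1 closes a number of facilities proportional to $|U|$, without knowing $U$ or $B$.

It uses a standard pairwise independent family of partitions (cf. [17]). Label the members of $S$ with distinct nonzero binary vectors of length $\lceil\log_2(|S|+1)\rceil$. Each binary vector $z$ of that length partitions $S$ into $X$ and $Y$ according to the parity of the inner product with $z$. There are at most $2|S|$ such vectors. For uniform $z$, the sides of any two members are uniform and independent.

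---

**Algorithm 1** $\mathrm{Close}(S,q)$.

**Input:** A set $S\subseteq F$ and an integer $1\le q<|S|$
**Output:** A subset of $S$ of size $|S|-q$

1. Record an arbitrary $q$-element subset of $S$.
2. For every $\lambda\in\{g_j\psi(\theta):j\in S,\ \theta\in\Lambda\}$ and every partition $(X,Y)$ in the family:
   - For each $j\in S$, let $\theta(j)$ be the largest $\theta\in\Lambda$ with $g_j\psi(\theta)\le\lambda$.
   - Start with the zero flow in each $H_\theta$.
   - Scan $j\in X$ in nondecreasing order of load. If the flow in $H_{\theta(j)}$ can be augmented by $g_j/192$ from the entrance of $j$ to the exits of $Y$, augment it and *accept* $j$. Otherwise *reject* $j$.
   - If at least $q$ facilities are accepted, record a set of $q$ of them.
3. Return $S\setminus J$ for the recorded set $J$ that minimizes $\Phi(S\setminus J)$.

---

▶ **Lemma 9.** *If $S$ has a $B$-mobile subset of size greater than $32(q-1)$, then $\Phi(\mathrm{Close}(S,q))=O(\Phi(S)+B)$.*

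**Proof.** Let $U$ be this subset and let $m=|U|$. Note that $q\le m$.

*Choice of $\lambda$.* For $j\in U$, let $t_j$ be the smallest level such that $j$ sends at least $g_j/32$ at levels up to $t_j$. It also sends at least $g_j/32$ at levels from $t_j$ upward, so

$$\sum_{j\in U}g_j\psi(t_j)\le32B.$$

Let $\lambda$ be the $\lceil m/2\rceil$-th smallest term of this sum. Then $\lambda\le64B/m$, and at least $m/2$ members of $U$ satisfy $t_j\le\theta(j)$. For each of them, keep paths of total weight $g_j/32$ and level at most $\theta(j)$.

*Choice of the partition.* Each such $j$ lies in $X$ with probability $1/2$. Conditioned on this, and if $g_j>0$, the fraction of its kept weight that ends in $Y$ has mean $1/2$. This fraction is thus at least $1/3$ with probability at least $1/4$. Hence, for some partition, there is a set $U'\subseteq U\cap X$ with $|U'|\ge m/16$ in which every $j$ sends at least $g_j/96$ to $Y$ at levels up to $\theta(j)$. Consider the scan for this partition and this $\lambda$.

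*Number of accepted facilities.* Fix $\theta$. Among the facilities with $\theta(j)=\theta$, let $A$ be the accepted ones and $R$ the rejected members of $U'$. We show that $|R|\le|A|$.

Give each $j\in A$ the supply $g_j/192$ and each $j\in R$ the supply $g_j/96$. For $W\subseteq A\cup R$, let $\rho(W)$ be the maximum amount that the supplies of $W$ can send from their entrances to the exits of $Y$ in $H_\theta$. The cut argument of Lemma 7, with arcs reversed, shows that $\rho$ is monotone and submodular. A rejected $j$ has marginal value less than $g_j/192$ with respect to the facilities accepted before it, since otherwise the augmentation would have been possible.

Let $A'$ and $R'$ be the parts of $A$ and $R$ in any prefix of the scan, and write $g(\cdot)$ for total load. By Lemma 4(a), the supplies of $R'$ can be routed simultaneously. Therefore

$$\frac{g(R')}{96}\le\rho(A'\cup R')\le\frac{g(A')}{192}+\frac{g(R')}{192},$$

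which gives $g(R')\le g(A')$.

Facilities of load zero are never rejected. Let $\gamma_1\le\dots\le\gamma_p$ be the positive loads in $A\cup R$, in scan order. Let $\delta_i\ge0$ be the value of $g(A')-g(R')$ after the $i$-th of them. With $\delta_0=0$ and $1/\gamma_{p+1}=0$, we have

$$|A|-|R|\ge\sum_{i=1}^p\frac{\delta_i-\delta_{i-1}}{\gamma_i}=\sum_{i=1}^p\delta_i\Big(\frac1{\gamma_i}-\frac1{\gamma_{i+1}}\Big)\ge0.$$

Summing over $\theta$, at least $|U'|/2\ge m/32>q-1$ facilities are accepted. A set $J\subseteq X$ of size $q$ is therefore recorded.

*Cost.* The flow paths starting at entrances of $J$ form a $12$-plan of price at most $q\lambda/192=O(B)$. They send $g_j/192$ from each $j\in J$ to $Y\subseteq S\setminus J$. Multiply their weights by $192$ and append them to the walks of $\Pi_S$ that end in $J$. Lemma 3(b) and Proposition 6(a) give $\Phi(S\setminus J)=O(\Phi(S)+B)$. ◀

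### 3.2 Comparison with an Optimal Solution

For $j\in S$ and $i\in S^*$, define

$$y_{ji}(v)=\frac{a_j(v)b_i(v)}{n(v)},\qquad x_{ji}=\sum_v y_{ji}(v),\qquad \mu_j=\sum_i x_{ji}\Big(1-\frac{x_{ji}}{h_i}\Big),$$

where terms with a zero denominator are zero. We can regard $y_{ji}$ as the evacuees shared by $j$ and $i$. In particular, $\sum_i y_{ji}=a_j$ and $\sum_j y_{ji}=b_i$.

We call $j$ *loose* if $\mu_j\ge g_j/16$. We say that $j$ *owns* $i$ if $x_{ji}>h_i/2$, so each $i$ has at most one owner. We call $j$ *paired* if it is not loose and owns exactly one member of $S^*$. That member is denoted by $\pi(j)$.

▶ **Lemma 10.** *Let $|S|>k$, and let $m$ be the number of loose facilities.*

*(a) The set of loose facilities is $O(\Phi(S)+\Phi^*)$-mobile.*

*(b) We have $m\ge|S|-k$, and at most $2m$ members of $S$ are not paired.*

*(c) Every paired $j$ satisfies $x_{j\pi(j)}>7g_j/8$ and $h_{\pi(j)}<2g_j$.*

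**Proof.** Send weight $y_{ji}(v)$ from $j$ to $v$ backward along $\Pi_S$, and then to $i$ along $\Pi^*$. By Lemma 3(b), this is a plan of price $O(\Phi(S)+\Phi^*)$. It sends $x_{ji}$ from $j$ to $i$.

Using this plan forward and then backward, send $x_{ji}x_{j'i}/h_i$ from $j$ through $i$ to every $j'\ne j$. Each walk is used with at most twice its weight, and $j$ sends $\mu_j$ to other facilities. Lemma 3(b) gives (a).

If $j$ is not loose, then

$$\sum_{i\text{ not owned by }j}x_{ji}\le2\mu_j<g_j/8.$$

Since $\sum_i x_{ji}=g_j$, the facility $j$ owns some $i$. If it owns only $i$, then $x_{ji}>7g_j/8$ and $h_i<2x_{ji}\le2g_j$. This proves (c).

Counting owned facilities gives $|S|-m\le k$. If $p$ facilities are paired, it also gives $p+2(|S|-m-p)\le k$. Thus $p\ge2|S|-2m-k\ge|S|-2m$, which proves (b). ◀

### 3.3 Relocating Facilities

A paired facility serves nearly the right evacuees, but it may be in a poor location. Algorithm 2 finds a new location for half of the evacuees of each facility, trying the cheap levels first.

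---

**Algorithm 2** $\mathrm{Relocate}(S,r)$.

**Input:** A nonempty set $S\subseteq F$ and an integer $r\ge1$
**Output:** A subset of $F$ of size at most $|S|+r$

1. Declare all $j\in S$ unplaced, and let $\varphi_\theta$ be the zero flow in each $H_\theta$.
2. For $\theta\in\Lambda$ in increasing order, repeat the following while possible:
   - Find an unplaced $j$ and a vertex $v\in F$ such that $\varphi_\theta$ can be augmented by $g_j/2$ to the exit of $v$, taking at most $a_j(u)$ from the entrance of each $u$.
   - Augment, and declare $j$ placed. Set $\theta_j=\theta$ and $v_j=v$, and let $a'_j(u)$ be the amount taken at $u$.
3. Obtain $K$ from $S$ by deleting the $\min\{r,|S|\}$ members with the largest values of $g_j\psi(\theta_j)$.
4. Return $\{v_j:j\in S\}\cup(S\setminus K)$.

---

Every facility is eventually placed. Indeed, by Lemma 4(a), $H_{\theta_{\max}}$ can route any supplies to any demands of the same total, provided that this total is at most $N$. So it contains a flow with the current supplies and demands, plus supply $a_j/2$ and demand $g_j/2$ at $v$. Its difference from the current flow is the required augmentation.

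We compare $\theta_j$ with the level used by the optimal solution. For paired $j$, take the fraction $a_j(u)/n(u)$ of every path of $\Pi^*$ from $u$ to $\pi(j)$. We call these the *optimal paths of $j$*. They move $y_{j\pi(j)}\le a_j$ to $\pi(j)$, and different paired facilities use different paths of $\Pi^*$.

Let $t_j^*$ be the smallest level such that weight at least $3g_j/4$ of these paths has level at most $t_j^*$. By Lemma 10(c), weight more than $g_j/8$ has level at least $t_j^*$. Hence

$$\sum_{j\text{ paired}}g_j\psi(t_j^*)=O(\Phi^*).\tag{2}$$

We call a paired facility *blocked* if $\theta_j>t_j^*$. This notion does not depend on $r$.

One long flow path may block many facilities at different points, so they cannot all be rerouted along its whole length. The next proof gives each of them its own segment of that path.

▶ **Lemma 11.** *Let $|S|>k$. The set of blocked facilities is $O(\Phi(S)+\Phi^*)$-mobile.*

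**Proof.** Fix $\theta\in\Lambda$. Let $U_\theta$ be the set of blocked facilities with $t_j^*=\theta$, and let $\varphi$ be the final value of $\varphi_\theta$.

For each $j\in U_\theta$, select optimal paths of total weight $3g_j/4$ and level at most $\theta$. By Lemma 4(a), all selected paths can be realized together as one flow in $H_\theta$. Add a node $\sigma_j$ with an arc of capacity $a_j(u)$ to the entrance of each $u$, and extend the paths of $j$ so that they start at $\sigma_j$.

When level $\theta$ ended, $j$ could not be placed at $\pi(j)$. By the max-flow min-cut theorem, some node set $Z_j$ of $H_\theta+\sigma_j$ contains $\sigma_j$, avoids the exit of $\pi(j)$, and has outgoing residual capacity less than $g_j/2$.

All quantities are rational. For the analysis, choose $\eta>0$ such that all capacities, path weights, and numbers $a'_j(u)$ and $g_j/4$ are integer multiples of $\eta$. Split every arc into parallel arcs of capacity $\eta$. Then $\varphi$ decomposes into arc-disjoint paths of weight $\eta$, which we call *lanes*. The selected optimal paths become a second family of arc-disjoint paths of weight $\eta$, which we call *routes*. A route and a lane may share arcs. The residual bound reads

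$$\#\{\text{arcs leaving }Z_j\text{ that lie on no lane}\}+\#\{\text{lane arcs entering }Z_j\}<\frac{g_j}{2\eta}.\tag{3}$$

*Marking the lanes.* On each of the $3g_j/(4\eta)$ routes of $j$, choose an arc that leaves $Z_j$. Discard the chosen arcs that lie on no lane. On each lane, discard all but one of the arcs chosen for $j$.

A lane that leaves $Z_j$ on $p$ arcs enters it at least $p-1$ times. By (3), fewer than $g_j/(2\eta)$ arcs are discarded. Keep exactly $g_j/(4\eta)$ of the remaining arcs, and call them the *marks of $j$*. Each mark lies on exactly one route and one lane. Each route has at most one mark, and the marks on any lane belong to distinct facilities.

We also assign the lanes to facilities. The supply of $\varphi$ at the entrance of $u$ is $\sum_{j':\theta_{j'}=\theta}a'_{j'}(u)$. Assign $a'_{j'}(u)/\eta$ of the lanes starting there to $j'$. These facilities $j'$ are not in $U_\theta$.

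*Constructing the walks.* For each mark of $j$, follow its route from the entrance to the tail of the mark. Then go backward along its lane.

- If the lane has an earlier mark, stop at the tail of the nearest one, and follow the route of that mark backward to its entrance. The *destination* is the facility of that mark.
- Otherwise, continue to the entrance of the lane. The *destination* is the facility assigned to the lane.

In both cases the destination differs from $j$. The lane segments used by these walks are arc-disjoint, and each route is used at most twice. By Lemma 4(b), the projected walks have transit time at most $9\theta$ and put weight at most $18\theta c(e)$ on each edge $e$. Give them level $\theta$. Over all levels, we obtain a $36$-plan of price

$$\sum_{j\text{ blocked}}\frac{g_j}{4}\,\psi(t_j^*)=O(\Phi^*).$$

*Connecting the walks to the facilities.* The walks of $j$ that start at $u$ have weight at most $a_j(u)$. The walks with destination $j'$ that end at $u'$ have weight at most $2a_{j'}(u')$. Indeed, they end on routes of $j'$ only at level $t_{j'}^*$ and on lanes of $j'$ only at level $\theta_{j'}$, and at most one walk ends on each route or lane.

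Prepend reversed walks of $\Pi_S$ from $j$ to $u$, and append walks of $\Pi_S$ from $u'$ to $j'$. Each walk of $\Pi_S$ is used with at most three times its weight. By Lemma 3(b), we obtain a plan of price $O(\Phi(S)+\Phi^*)$ in which every blocked $j$ sends $g_j/4$ to $S\setminus\{j\}$. ◀

The second bound in the next lemma does not involve $\Phi(S)$. This is what allows the algorithm to recover from earlier losses.

▶ **Lemma 12.** *Let $|S|>k$, and suppose that at most $r$ members of $S$ are unpaired or blocked. Let $T=\mathrm{Relocate}(S,r)$. Then:*

*(a) $\Phi(T)=O(\Phi(S)+\Phi^*)$, and*

*(b) there is a set $I\subseteq S^*$ with $|I|\le2r$ and $\Phi(T\cup I)=O(\Phi^*)$.*

**Proof.** At least $|K|$ facilities are paired and satisfy $\theta_j\le t_j^*$. The set $K$ has the $|K|$ smallest values of $g_j\psi(\theta_j)$. Thus (2) gives $\sum_{j\in K}g_j\psi(\theta_j)=O(\Phi^*)$.

Decompose the flows $\varphi_\theta$ into paths. For each $j\in K$, keep the portion of $\varphi_{\theta_j}$ that carries the supply $a'_j$. Lemmas 4(b) and 3(a) give a plan $\Pi'$ of price $O(\Phi^*)$ that moves $\sum_{j\in K}a'_j$ to $T$. The supply $a'_j$ need not end at $v_j$, but $T$ contains all the new locations.

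For (a), first apply $\Pi_S$. Evacuees at $S\setminus K$ have now reached $T$. From each $j\in K$, send its $g_j$ evacuees backward along $\Pi_S$ so that they are distributed as $2a'_j\le2a_j$. Then follow $\Pi'$ with doubled weights. Lemma 3(b) and Proposition 6(a) give the bound.

For (b), let

$$I=S^*\setminus\{\pi(j):j\in K\text{ is paired}\}.$$

At least $|S|-2r$ members of $K$ are paired, and $\pi$ is injective. Hence $|I|\le k-|S|+2r\le2r$.

First apply $\Pi^*$, after which the evacuees at $I$ stay where they are. Consider $i=\pi(j)$ for a paired $j\in K$, and put $z_j(u)=\min\{a'_j(u),y_{ji}(u)\}$. Both terms of the minimum are at most $a_j(u)$. By Lemma 10(c),

$$|z_j|:=\sum_u z_j(u)\ge\frac{g_j}{2}+x_{ji}-g_j>\frac{3g_j}{8}>\frac{h_i}{6}.$$

Send the $h_i$ evacuees at $i$ backward along $\Pi^*$ so that they are distributed as $(h_i/|z_j|)z_j$. Then follow $\Pi'$. Since $z_j\le b_i$ and $z_j\le a'_j$, each of these two steps uses every walk with at most six times its weight. Only $\Pi^*$ and $\Pi'$ are used, so Lemma 3(b) and Proposition 6(a) give $\Phi(T\cup I)=O(\Phi^*)$. ◀

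### 3.4 The Main Algorithm

Algorithm 3 uses a positive integer $L$ that depends only on $D$. It is fixed in the proof below.

---

**Algorithm 3** Approximation algorithm for Problem 3.

**Input:** The network, the candidate set $F$, the number $k$, and a $D$-doubling penalty $\psi$
**Output:** A nonempty set of at most $k$ facilities

1. Set $S\leftarrow F$.
2. While $|S|>k$:
   - (i) Set $s\leftarrow|S|-k$ and $r\leftarrow96s$. Record $\mathrm{Close}(S,s)$.
   - (ii) Set $T\leftarrow\mathrm{Relocate}(S,r)$.
   - (iii) Apply $2rL$ greedy steps to $T$.
   - (iv) While $|T|\ge|S|$, set $T\leftarrow\mathrm{Close}\big(T,\lceil(|T|-k)/32\rceil\big)$.
   - (v) Set $S\leftarrow T$.
3. Record $S$, and return the recorded set with the smallest value of $\Phi$.

---

▶ **Theorem 13.** *For every $D\ge1$, there is a constant $C_D$ with the following property. On every connected undirected network with positive integer capacities and transit times, and for every efficiently computable $D$-doubling penalty, Algorithm 3 is a deterministic polynomial-time $C_D$-approximation algorithm for Problem 3.*

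**Proof.** Every recorded set is nonempty and has at most $k$ members. Each round of step 2 decreases $|S|$, and each call in (iv) decreases $|T|$. There are polynomially many levels, so the algorithm solves polynomially many flow problems of polynomial size. All computed flows can be taken to be integer multiples of $1/(192\nu)$. The running time is therefore polynomial.

Call a round *decisive* if its set $S$ has at least $32s$ loose facilities or at least $32s$ blocked facilities. The algorithm does not need to recognize such rounds. By Lemmas 9, 10(a), and 11, a decisive round records a set of value

$$O(\Phi(S)+\Phi^*).\tag{4}$$

Now consider a round that is not decisive. By Lemma 10(b), at most $64s+32s=r$ facilities are unpaired or blocked. Lemmas 12 and 7 show that, after (iii),

$$\Phi(T)\le C_1\Phi^*+C_1\exp(-L)\big(\Phi(S)+\Phi^*\big),\tag{5}$$

where $C_1$ depends only on $D$. At this point,

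$$|T|-k\le s+r+2rL\le300Ls.$$

Before each call in (iv), $T$ has at least $|T|-k$ loose facilities by Lemma 10(b). Hence, by Lemmas 10(a) and 9, the call multiplies $\Phi(T)+\Phi^*$ by at most a constant $C_2\ge1$ that depends only on $D$. It also multiplies $|T|-k$ by at most $31/32$.

The loop stops once $|T|-k<s$, so it makes at most $1+32\ln(300L)$ calls. Together they multiply $\Phi(T)+\Phi^*$ by at most

$$M(L)=C_2\,(300L)^{32\ln C_2}.$$

By (5), the set $S'$ passed to the next round satisfies

$$\Phi(S')\le M(L)(2C_1+1)\,\Phi^*+M(L)\,C_1\exp(-L)\,\Phi(S).$$

The constants $C_1$ and $C_2$ do not depend on $L$, and $M(L)$ grows polynomially. We can therefore fix $L$ with $M(L)C_1\exp(-L)\le1/2$. With $C_3=2M(L)(2C_1+1)$, we obtain

$$\Phi(S')\le\tfrac12C_3\Phi^*+\tfrac12\Phi(S).\tag{6}$$

Initially $\Phi(F)\le\Phi^*$. By (6), the bound $\Phi(S)\le C_3\Phi^*$ holds up to the start of the first decisive round. If such a round exists, it records a set of value $O(\Phi^*)$ by (4). Otherwise, the set recorded in step 3 has value at most $C_3\Phi^*$.

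Let $\widehat S$ be the output, and let $S_{\mathrm{opt}}$ be optimal for Problem 3. Then $\Phi^*\le\Phi(S_{\mathrm{opt}})$, and Proposition 6(b) gives

$$\mathsf{cost}(\widehat S)=O(\Phi(\widehat S))=O(\Phi^*)=O(\mathsf{cost}(S_{\mathrm{opt}})).$$

◀

The proof of Proposition 6 also gives, in polynomial time, a compactly described fractional schedule with this guarantee.

▶ **Corollary 14.** *On the networks of Theorem 13, there are polynomial-time constant-factor approximation algorithms for:*

1. *Problem 1, the minsum $k$-sink problem;*
2. *minimizing the $\ell_p$-norm of the arrival times, for each fixed integer $p\ge1$;*
3. *Problem 2, when $\Pr[\tau=t]$ is nonincreasing on $t\ge0$ and the distribution function is efficiently computable. The ratio does not depend on the distribution.*

**Proof.** The penalties $t$, $t^p$, and $\Pr[\tau<t]$ are $2$-doubling, $2^p$-doubling, and $2$-doubling, respectively. ◀

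The first item also holds in continuous time with fluid evacuees and facilities at vertices. The standard correspondence [12] identifies the flow entering an edge during $[t,t+1)$ with the flow entering it at step $t$. This changes arrival times by less than one. Every positive arrival time is at least one, so the two total evacuation times agree within a factor of two.

## 4 Proof for the Necessity of Doubling

▶ **Theorem 15.** *Let $\psi$ be a fixed penalty that is not $D$-doubling for any $D$. Unless P = NP, Problem 3 has no polynomial-time constant-factor approximation algorithm. This holds even with $F=V$, maximum degree three, unit capacities, equal transit times, and one evacuee per vertex.*

**Proof.** Minimum dominating set in graphs of maximum degree three has no polynomial-time approximation scheme unless P = NP [1]. We derive such a scheme from a $C$-approximation algorithm for Problem 3. Components can be treated separately, so let the graph be connected, with $\nu$ vertices and domination number $\gamma\ge\nu/4$.

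Fix $\varepsilon>0$. Since $\psi$ is not doubling, there is an integer $t\ge1$, independent of the graph, with

$$\psi(2t)>\frac{4C}{\varepsilon}\,\psi(t).$$

Give every edge capacity $1$ and transit time $t$, and put one evacuee at each vertex.

For $k=\gamma$, the optimum is at most $\nu\psi(t)$, because each evacuee outside a minimum dominating set can reach it along a separate edge. Let $S$ be the output of the algorithm, and let $U$ be the set of vertices not dominated by $S$. Evacuees from $U$ arrive no earlier than time $2t$. Thus $|U|\psi(2t)\le C\nu\psi(t)$, which gives $|U|\le\varepsilon\nu/4\le\varepsilon\gamma$.

The set $S\cup U$ is dominating and has size at most $(1+\varepsilon)\gamma$. Trying all $k$ and returning the smallest such set gives the approximation scheme. ◀

## 5 Concluding Remarks

We have shown that total evacuation time can be approximated within a constant factor on undirected dynamic flow networks, with no extra facilities and no capacity violation. Assuming P ≠ NP, the doubling condition describes exactly which fixed, efficiently computable penalties admit such a guarantee. Submodularity plays a different role here than in [21]: the greedy steps remove the error that accumulates while facilities are closed.

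The constant $C_D$ is very large even for $D=2$, and we have not implemented the algorithm. Finding a small ratio and a practical running time is the most immediate open problem. Since our bound grows with $D$, it gives no guarantee for the minmax objective. The proof also reverses walks and splits evacuees among them, so it does not cover directed networks or confluent routing.
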